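\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vML}{v^{\mathrm{ML}}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bPhi}{\overline\Phi}

\title{Untied Continuous Diffusions Are Polynomially Inefficient\\
for Rare Conditional Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhatt, Gupta, Montanari and Tandon proved that a continuous diffusion trained with cross-entropy, with denoisers untied across noise levels, can estimate the law of one binary variable within a constant factor of the maximum likelihood variance. We show that this guarantee does not extend to conditional generation, and we determine what replaces it. We use their asymptotic variance, for one categorical column that follows a fixed logistic regression on the conditioning columns. Consider a class of conditional probability $q\to0$ whose nearest neighbor in the embedding is not rare. For every regular Fisher-consistent loss, every embedding and every distribution of noise levels, the variance exceeds that of maximum likelihood by a factor of order at least $q^{-\gamma}\sqrt{\log(1/q)}$, where $\gamma=1-1/\sqrt2$. Cross-entropy with one-hot embeddings attains this order for any number of classes. Some embeddings of four classes in the circle have exponent arbitrarily close to $1$. In the same framework, the factor is $4$ for masked diffusion and of order $1/q$ for binary uniform diffusion.
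\end{abstract}

\tableofcontents

\section{Introduction}

DiffLTM \cite{BGMT} is a generative model for tables that embeds categorical values in Euclidean space and samples them by a Gaussian diffusion. Its main task is conditional generation, especially on rare subpopulations. Its design is supported by a theory of \emph{untied} denoisers, whose parameters are fitted separately at each noise level. In that theory cross-entropy (CE) is the optimal loss. For a single binary variable and optimally sampled noise levels, its variance is within a constant factor of maximum likelihood (ML), however unbalanced the two classes are \cite[Theorem 2]{BGMT}.

This guarantee concerns unconditional generation. Its intended application raises three questions:
\begin{itemize}
\item[$(i)$] Does the inefficiency stay bounded when the class probabilities depend on other columns?
\item[$(ii)$] If not, how much can be recovered by changing the loss or the embedding?
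\item[$(iii)$] Do discrete diffusions pay the same price?
\end{itemize}
We answer them for one generated column that follows a fixed multinomial logistic regression on the conditioning columns. As in \cite{BGMT}, each training row is noised once and methods are compared by their asymptotic variance. Table~\ref{tab} gives the outcome. Throughout,
\[
\gamma:=1-1/\sqrt2\approx0.293 .
\]

\begin{table}[ht]
\centering
\caption{Smallest achievable variance, divided by the ML variance, for a class of conditional probability $q\to0$. The regression model is fixed and the condition varies.}
\label{tab}
\begin{tabular}{lll}
\toprule
Diffusion & Inefficiency & Theorem\\
\midrule
Masked & $4$ & \ref{thm:discrete}\\
Gaussian, one-hot embedding & $\asymp q^{-\gamma}\sqrt{\log(1/q)}$ & \ref{thm:lower}, \ref{thm:upper}\\
Gaussian, a bad embedding and model (any $\kappa<1$) & $\ge q^{-\kappa}$ & \ref{thm:bad}\\
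Uniform, two classes & $\asymp q^{-1}$ & \ref{thm:discrete}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower bound.} Suppose that a class is rare under the requested condition and its nearest neighbor in the embedding is not. Then no regular loss and no sampling of noise levels can beat the order $q^{-\gamma}\sqrt{\log(1/q)}$ (Theorem~\ref{thm:lower}). For comparison, the gap between CE and squared loss found in \cite{BGMT} is polylogarithmic in $1/q$. Our bound can be exponential in the number of columns, even if every column is balanced (Example~\ref{ex}).

\paragraph{Embeddings.} The lower bound is attained, including its logarithm, whenever the closest pairs of embedded classes form a connected graph (Theorem~\ref{thm:upper}). Without this property the exponent can approach $1$ (Theorem~\ref{thm:bad}).

\paragraph{Round trips.} The main tool is an identity. Noise a label to level $t$ and run the sampler from there. The probability that this round trip loses a class equals the sensitivity of its generated probability to a logit bias applied after time $t$. The identity holds for all exact Markov samplers. It therefore also gives a finite-sample minimax bound (Theorem~\ref{thm:finite}) and the comparison with discrete diffusions (Theorem~\ref{thm:discrete}).

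\subsection{Further related work}

The variance formula, the linear response of the probability flow and the optimality of CE all come from \cite{BGMT}, which uses \cite{WWMW} for the convergence of trajectories. Training embedded categoricals with CE was studied earlier in \cite{CDCD}.

Score matching is known to be insensitive to the weights of well-separated modes \cite{WK}, and hence inefficient \cite{KHR}. Our bounds rest on the same loss of information at low noise. Training over many noise levels repairs it when one parametric family is shared by all levels \cite{QR,CKMM}; see also \cite{DMWC}. By \cite{BGMT}, the repair survives untying for one binary variable. We show that it does not survive untying together with conditioning.

The noise level at which a class is decided, and its dependence on class weights, are studied in \cite{LC,Nic}. Round trips are used as a probe of data structure in \cite{SFW}. Inequalities between response and Fisher information are classical, and \cite{GZGZ} applies them to the path law of a sampler. Here the information is that of the training data.

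Masked and uniform diffusions \cite{Aus,Cam} are compared at low noise in \cite{Mul}. Chen and Wang \cite{CW} give distributions on which uniform and Gaussian diffusion need fewer sampling steps than masked diffusion. Our separation concerns sample size and goes in the opposite direction.

\section{Setting}\label{sec:setting}

\subsection{Data and denoiser}

The conditioning columns are encoded by $Z\in\{1\}\times\R^{p-1}$. Its law $\mu$ satisfies $\E\|Z\|^2<\infty$ and $\E[ZZ^\top]\succ0$. The generated column $\Sigma\in\{0,\dots,k-1\}$ has conditional law
\[
q_\sigma(z)\propto\exp\ip{\beta_\sigma}{z},\qquad\beta_0=0 .
\]
The model of \cite{BGMT} is the case $p=1$. We fix a target class $\sigma$ and a target condition $z$, and write $q=q_\sigma(z)$. The asymptotic variance of ML is $\vML=\ip{\nabla_\beta q}{F^{-1}\nabla_\beta q}$, where $F\succ0$ is the Fisher information. Since $\nabla_{\beta_\rho}q=q\,(\one\{\rho=\sigma\}-q_\rho(z))\,z$, for $q\le1/2$ we have
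\begin{equation}\label{eq:ML}
\vML\asymp q^2\|z\|^2,\qquad\text{and also}\qquad\log(1/q)\lesssim\|z\| .
\end{equation}
Implicit constants may depend on $k,\mu,\beta$ and the embedding. They never depend on $z$ or on time.

The classes are embedded as distinct unit vectors $x_\rho\in\R^d$, at distances $\Delta_{\rho\tau}=\|x_\rho-x_\tau\|$. We rescale the noise to unit variance and use the signal amplitude $t\in[0,\infty)$ as time. This removes the schedule, as in the reparametrization argument of \cite{BGMT}. A noisy label is then
\[
Y_t=t\,x_\Sigma+G,\qquad G\sim\mathsf N(0,I_d).
\]
The data are $n$ independent copies of $(t,Z,Y_t,\Sigma)$, where $t$ has density $\lambda$ and is independent of $(Z,\Sigma,G)$. The denoiser is
\[
\hat\pi_\rho(y,z;\theta(t))\propto\exp\ip{\theta_\rho(t)}{(z,y)},\qquad\theta_0(t)=0 .
\]
It equals the true posterior $\pi_\rho$ at $\theta^*_\rho(t)=(\beta_\rho,t(x_\rho-x_0))$. Generation uses the probability flow
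\[
\dot U_t=\sum_\rho\hat\pi_\rho(U_t,z;\theta(t))\,x_\rho,\qquad U_0\sim\mathsf N(0,I_d),
\]
and outputs $\hS=\rho$ if $U_t/t\to x_\rho$.

\subsection{Asymptotic variance}

Let $p_t$ be the density of $Y_t$ given $Z=z$, and put $m=\sum_\rho\pi_\rho x_\rho$. We use two results from the appendix of \cite{BGMT}: its lemma on terminal basins and its linear response proposition. Both concern a fixed prior, so they apply with $z$ fixed.
\begin{itemize}
\item At $\theta=\theta^*$, the state $U_t$ has density $p_t$, and $\hS$ exists almost surely and has law $q_\cdot(z)$. We write $\mathcal A(t)$ for the set of states at time $t$ that lead to $\hS=\sigma$.
\item A bounded perturbation $D(t)$ of $\theta^*(t)$, compactly supported in $(0,\infty)$, changes $\prob(\hS=\sigma)$ by $\int\ip{L(t)}{D(t)}\de t+O(\|D\|_\infty^2)$. With $a_\rho(z,y)=\ip{D_\rho}{(z,y)}$, the kernel is
\begin{equation}\label{eq:L}
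\ip{L(t)}{D}=-\int_{\mathcal A(t)}\nabla_y\cdot\Big\{p_t\sum_\rho\pi_\rho\,(x_\rho-m)\,a_\rho\Big\}\de y .
\end{equation}
\end{itemize}

A loss $\ell$, which may depend on $t$, is \emph{regular} if two conditions hold. First, its population Hessian $H_\ell(t)$ at $\theta^*(t)$ is invertible. Second, for $\vartheta$ near $\theta^*(t)$, the gradient $\nabla\ell(\vartheta)$ has mean zero when labels are drawn from $\hat\pi(\cdot;\vartheta)$, and this identity can be differentiated under the expectation. Put $Q_\ell=H_\ell^{-1}\E[\nabla\ell\,\nabla\ell^\top]H_\ell^{-1}$. The asymptotic variance of the generated probability is
\begin{equation}\label{eq:v}
v(\ell,\lambda):=\int_0^\infty\frac{\ip{L(t)}{Q_\ell(t)L(t)}}{\lambda(t)}\de t .
\end{equation}
For $p=1$, \cite[Theorem 3]{BGMT} proves a central limit theorem with this variance, for undersmoothed kernel fits with negligible endpoint contributions. For general $p$ we take \eqref{eq:v} as the definition.

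It has an elementary interpretation. Cut a compact time interval into bins and fit a separate constant correction to $\theta^*$ in each bin. Under the usual conditions for M-estimators \cite[Chapter 5]{vdV}, the delta method gives a limiting variance that is a Riemann approximation to \eqref{eq:v} on that interval. Theorem~\ref{thm:finite} below does not use this definition.

The information at time $t$, and the corresponding dual norm, are
\[
\ip{D}{H(t)D}=\E\Var\big(a_\Sigma(Z,Y_t)\mid Z,Y_t\big),\qquad
\|L\|_t=\sup\{\ip{L}{D}:\ip{D}{H(t)D}\le1\}.
\]
Let $\mathcal S$ be the score of the logistic denoiser. Differentiating the mean-zero identity gives $\E[\nabla\ell\,\mathcal S^\top]=-H_\ell$. Cauchy--Schwarz then gives $\ip{L}{Q_\ell L}\ge\|L\|_t^2$, with equality for CE. A second application of Cauchy--Schwarz optimizes $\lambda$. Thus, as in \cite{BGMT},
\begin{equation}\label{eq:vstar}
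v^*:=\inf_{\ell,\lambda}v(\ell,\lambda)=\inf_\lambda v(\mathrm{CE},\lambda)=\Big(\int_0^\infty\|L(t)\|_t\de t\Big)^2 .
\end{equation}
In $v^*$, the density $\lambda$ may be tuned to the target $(\sigma,z)$.

\section{Asymptotic theory}

\subsection{A lower bound for every loss and embedding}

\begin{theorem}[Polynomial inefficiency]\label{thm:lower}
Let $x_\rho$ be a nearest neighbor of $x_\sigma$, and suppose that $\xi:=\log(q_\rho(z)/q_\sigma(z))\ge2$. Then, for all $\mu$, $\beta$ and embeddings,
\begin{equation}\label{eq:floor}
v^*\ge\frac{q^2\,e^{\gamma\xi}\sqrt\xi}{2000\sqrt k}\,.
\end{equation}
Further, for a constant $c=c(k,\mu,\beta)>0$ that does not depend on the embedding,
\begin{equation}\label{eq:ratio}
v^*/\vML\ge c\,e^{\gamma\xi}\sqrt\xi\,.
\end{equation}
\end{theorem}

If $q_\rho(z)$ is bounded below, then $e^{\gamma\xi}\asymp q^{-\gamma}$. For $k=2$ this is automatic. For general $k$, take a model in which $q_\cdot(z)$ ranges over the whole open simplex. Every embedding then meets such conditions, even an embedding chosen with knowledge of the model. The proof of \eqref{eq:floor} perturbs only one output bias, so that bound persists if all other parameters are known.

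The proof is in Appendix~\ref{app:lower}. The exponent arises as follows. Put $s=t\Delta_{\sigma\rho}$. Under any condition, a noisy example carries information at most about $e^{-s^2/8}$ on the bias of class $\sigma$. Under the target condition, that class is decided only at $s^2\approx2\xi$. After this time its relative sensitivity to the bias decays like $\exp\{-(s/2-\xi/s)^2/2\}$. The relative variance is squared sensitivity divided by information, and
\[
\max_{s^2\ge2\xi}\Big\{\frac{s^2}8-\Big(\frac s2-\frac\xi s\Big)^2\Big\}=\gamma\xi,
\qquad\text{attained at }s^2=2\sqrt2\,\xi .
\]
ML learns a small probability from other conditions under which the class is common. The untied denoiser needs that information at a noise level where those examples are classified almost without error.

\begin{example}[Many balanced columns]\label{ex}
Let $k=2$ and $Z=(1,Z_1,\dots,Z_N)$, with $N\ge2$ independent uniform signs $Z_i$. Let the log-odds of class $1$ be $W=\sum_iZ_i$. All $N+1$ columns are balanced. At $z=(1,-1,\dots,-1)$ we have $\xi=N$. Put $f=q_0(Z)q_1(Z)$. Sign and permutation symmetry give
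\[
\ip{z}{F^{-1}z}=\frac1{\E f}+\frac{N^2}{\E[fW^2]}=O(N^{5/2}),
\]
where we used that $\prob(|W|\in\{1,2\})$ is of order $N^{-1/2}$. By \eqref{eq:floor}, $v^*/\vML\ge c\,e^{\gamma N}/N^2$ for an absolute constant $c>0$.
\end{example}

\subsection{Good and bad embeddings}

Call an embedding \emph{evenly spaced} if the pairs at minimum distance form a connected graph on all $k$ classes. One-hot vectors, regular polygons and full hypercubes are evenly spaced.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Uniformly over classes and conditions with $q\le e^{-2}$, the following hold.
\begin{itemize}
\item[$(a)$] For an evenly spaced embedding, $v^*/\vML\lesssim q^{-\gamma}\sqrt{\log(1/q)}$. CE with the single density $\lambda(t)=(1+t)^{-2}$ satisfies this bound with one more factor $\log(1/q)$.
\item[$(b)$] For any embedding, $v^*/\vML\lesssim q^{-1}\log^{5/2}(1/q)$.
\end{itemize}
\end{theorem}

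For one-hot vectors, the most likely class is a nearest neighbor of every other class. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore give
\[
v^*/\vML\asymp q^{-(1-1/\sqrt2)}\sqrt{\log(1/q)}
\]
for \emph{every} class and condition with $q\le e^{-2}/k$. The exponent in part $(b)$ is also the best possible.

\begin{theorem}[A bad embedding]\label{thm:bad}
For every $\kappa<1$ there are an embedding of four classes in the unit circle, coefficients $\beta$ with $p=2$, and a class $\sigma$ with $\inf_zq_\sigma(z)=0$, such that the following holds. For every $\mu$ as in Section~\ref{sec:setting}, $v^*/\vML\ge q^{-\kappa}$ whenever $q$ is small enough.
\end{theorem}

In this example a rare class sits close to a common one, on the side that faces a distant cluster. Its basin stays pressed against the boundary between the two clusters, long after the data have stopped locating that boundary well. The proofs are in Appendices~\ref{app:upper} and~\ref{app:bad}.

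\subsection{Other samplers and finite samples}\label{sec:general}

A \emph{noising process} is a family of Markov kernels $N_t(\rho,\cdot)$, $0\le t<T\le\infty$, with $N_0$ independent of $\rho$. A \emph{sampler} turns a denoiser into a Markov process $U_t$, started from $N_0$, and an output $\hS$. The law of $U_t$ depends only on the denoiser before time $t$. The transition from $U_t$ to $\hS$ depends only on the denoiser from time $t$ on.

The sampler is \emph{exact} if, for every positive prior $(q_\rho)$, the true posterior yields $U_t\sim\sum_\rho q_\rho N_t(\rho,\cdot)$ and $\hS\sim(q_\rho)$. Examples are the probability flow, the reverse SDE and the reverse chains of discrete diffusions. With $Y_t\sim N_t(\Sigma,\cdot)$, define
\[
B(t)=\E\big[\min(\pi_\sigma,1-\pi_\sigma)\mid Z=z\big],\qquad
I(t)=\sup_{t'\ge t}\ \sup_{\text{priors}}\E\Var(\one\{\Sigma=\sigma\}\mid Y_{t'}).
\]
Thus $B(t)$ is the Bayes error for detecting $\sigma$ from $Y_t$ under the target condition.

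Fix $t_0$, and let $\pi^\delta$ be the true denoiser with $\delta$ added to logit $\sigma$ at all times $t\ge t_0$. Let $\psi(\delta)$ be the probability that it generates $\sigma$ under condition $z$. Let $P_\delta$ be the training law with labels redrawn from $\pi^\delta$ given $(t,Z,Y_t)$. Then $P_0$ is the actual training law, and the $P_\delta$ are alternatives that an untied model allows.

\begin{theorem}[Finite-sample bound]\label{thm:finite}
For every noising process, exact sampler, $\lambda$, $n$, and estimator $\hat\psi$ based on $n$ independent draws from $P_\delta$,
\[
\sup_{0\le\delta\le1}\E_\delta\big(\hat\psi-\psi(\delta)\big)^2\ge\frac{B(t_0)^2}{160}\min\Big\{1,\frac1{nI(t_0)}\Big\}.
\]
Suppose that the noise is Gaussian, $k=2$ and $\xi=\log((1-q)/q)\ge2$. For suitable choices of $t_0$ and an absolute constant $c>0$, the right side is at least
\[
\frac{q^2}{640}\quad\text{if }n\le e^{\xi/4},\qquad\qquad
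\frac{c\,q^{2-\gamma}}{n\sqrt\xi}\quad\text{if }n\ge2\sqrt\xi\,e^{\xi/\sqrt8}.
\]
\end{theorem}

In particular, replacing the flow by an exact stochastic sampler does not improve the exponent in this minimax sense.

\subsection{Masked and uniform diffusions}

Formulas \eqref{eq:v} and \eqref{eq:vstar} make sense for any sampler with a \emph{response kernel}. By this we mean that bounded perturbations supported in $[0,t]$, $t<T$, have first-order effect $\int\ip LD$. We consider two standard cases.

In \emph{masked diffusion}, the label is visible with probability $t\in[0,1)$. The sampler reveals it at a uniform time, by a draw from the softmax of $\ip{\theta_\rho(t)}z$.

In \emph{binary uniform diffusion}, the label is flipped with probability $\varepsilon=1/2-t$, for $t\in[0,1/2)$. The logit is linear in $(z,y)$, with $y\in\{0,1\}$. The sampler jumps from $y$ to $1-y$ at rate
\begin{equation}\label{eq:rate}
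\frac1{2t}\sum_\rho\hat\pi_\rho(y)\,\frac{N_t(\rho,1-y)}{N_t(\rho,y)}\,.
\end{equation}

\begin{theorem}[Discrete diffusions]\label{thm:discrete}
For masked diffusion, $v^*=4\vML$ for all $k,\sigma,z$. For binary uniform diffusion, $v^*/\vML\asymp1/q$ uniformly over conditions with $q\le e^{-2}$.
\end{theorem}

Theorems~\ref{thm:finite} and~\ref{thm:discrete} are proved in Appendix~\ref{app:other}.

\section{Discussion and limitations}

For untied denoisers, the choice between Gaussian and masking noise matters polynomially in $1/q$ under conditional generation, and so does the embedding. No regular loss removes either effect.

The results concern one generated column and a well-specified logistic model. Except for Theorem~\ref{thm:finite}, they describe the first-order variance, in which $n\to\infty$ before $q\to0$. We do not track the dependence of the upper bounds on $k$, and we do not address the unconditional question for $k>2$ raised in \cite{BGMT}.

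The lower bounds leave several remedies open. One can build the correct time dependence into the denoiser, let the noise level depend on the condition, or noise each row many times. Neural denoisers share weights across noise levels, and we make no claim about how close a trained network is to the untied model.

\section*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Round trips}

Unless stated otherwise, probabilities are conditional on $Z=z$, and $q_\rho=q_\rho(z)$. We write $g$ for the standard Gaussian density in any dimension, $\Phi$ for the scalar distribution function, and $\bPhi=1-\Phi$.

\subsection{Exact samplers}

Draw $\Sigma$ and $Y_t$, and run an exact sampler from $U_t=Y_t$ with the true denoiser. Put
\[
K_\rho(t)=\prob(\Sigma=\rho,\ \hS=\sigma),\qquad
R(t)=\sum_{\rho\ne\sigma}K_\rho(t)=q-K_\sigma(t).
\]
The last equality holds because $\prob(\hS=\sigma)=q$. The event $\{\hS=\sigma\}$ is a randomized test of $\{\Sigma=\sigma\}$ based on $Y_t$. Each of its two kinds of error has probability $R(t)$, so
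\begin{equation}\label{eq:RB}
B(t)/2\le R(t)\le q .
\end{equation}

\begin{lemma}[Response to a bias]\label{lem:bias}
For an exact sampler, the following hold.
\begin{itemize}
\item[$(a)$] If $\delta$ is added to logit $\rho$ before time $t$, the derivative of $\prob(\hS=\sigma)$ at $\delta=0$ is $K_\rho(t)-q_\rho q$.
\item[$(b)$] If $\delta>0$ is added to logit $\sigma$ from time $t$ on, then $\prob(\hS=\sigma)\ge q+\tanh(\delta/2)B(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Adding $\delta$ to logit $\rho$ gives the true posterior of the prior $q^\delta_\tau\propto q_\tau e^{\delta\one\{\tau=\rho\}}$. In $(a)$ we therefore have $U_t\sim\sum_\tau q_\tau^\delta N_t(\tau,\cdot)$, and the output probability is $\sum_\tau(q^\delta_\tau/q_\tau)K_\tau(t)$. The derivative of $q^\delta_\tau/q_\tau$ at zero is $\one\{\tau=\rho\}-q_\rho$, which proves $(a)$.

In $(b)$, start from $Y_t$ under the original prior and finish with the biased denoiser. Let $e_1=\prob(\Sigma=\sigma,\hS\ne\sigma)$ and $e_0=\prob(\Sigma\ne\sigma,\hS=\sigma)$. Under the prior $q^\delta$ with $\rho=\sigma$, these two probabilities are proportional to $e^\delta e_1$ and $e_0$. The biased sampler is exact for that prior, so $e_0=e^\delta e_1$. The change in the output probability is $e_0-e_1=\tanh(\delta/2)(e_0+e_1)$, and $e_0+e_1\ge B(t)$.
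\end{proof}

Let $D$ be a direction that, at the target condition, adds $1$ to logit $\rho$ and leaves the others unchanged. Only differences of logits matter, so $\rho=0$ is allowed. For a sampler with a response kernel, part $(a)$ shows that $K_\rho$ is locally absolutely continuous and
\begin{equation}\label{eq:LK}
\ip{L(t)}D=K_\rho'(t)\qquad\text{for almost every }t.
\end{equation}

\begin{proposition}[Round-trip inequality]\label{prop:rt}
Assume \eqref{eq:LK}. Let $S$ be a set of classes with $\sigma\notin S$, and suppose that $J(t):=\sum_{\rho\in S}K_\rho(t)\to0$ as $t\to T$. Let $\omega\ge0$ be nondecreasing and locally absolutely continuous, with $\E\Var(\one\{\Sigma\in S\}\mid Y_t)\le\omega(t)^{-2}$ under every prior. Then
\[
v^*\ge\max\Big\{1,\frac{\|z\|^2}{\E_\mu\|Z\|^2}\Big\}\Big(\int_0^TJ(t)\,\omega'(t)\de t\Big)^2 .
\]
\end{proposition}

\begin{proof}
Let $h$ be a linear function with $h(z)=1$. Let $D$ add $h(z')$ to the logits in $S$ under each condition $z'$. Then $\ip{L(t)}D=J'(t)$ and $\ip D{H(t)D}\le\omega(t)^{-2}\E_\mu h(Z)^2$. By \eqref{eq:vstar} and Tonelli's theorem,
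\[
\sqrt{v^*\,\E_\mu h(Z)^2}\ge\int_0^T|J'|\,\omega\de t\ge\int_0^T\omega'(t)\int_t^T|J'(u)|\de u\de t\ge\int_0^TJ\omega'\de t .
\]
Take $h(z')=z'_1=1$ or $h(z')=\ip z{z'}/\|z\|^2$.
\end{proof}

\subsection{The probability flow}

Put $g_\rho(y)=g(y-tx_\rho)$ and $w_{\rho\tau}=p_t\pi_\rho\pi_\tau=q_\rho q_\tau g_\rho g_\tau/p_t$.

\begin{lemma}[Gaussian overlaps]\label{lem:overlap}
Under every prior, $\int w_{\rho\tau}\de y\le e^{-t^2\Delta_{\rho\tau}^2/8}$. Further, with $s=t\min_{\rho\ne\sigma}\Delta_{\sigma\rho}$,
\[
\E[\pi_\sigma(1-\pi_\sigma)]\le\sqrt k\,e^{-s^2/8}/s .
\]
\end{lemma}

\begin{proof}
Let $r=t\Delta_{\rho\tau}$ and $\eta=\log(q_\rho g_\rho/q_\tau g_\tau)$. The function $\eta$ is affine in $y$, with gradient of norm $r$. Since $p_t\ge q_\rho g_\rho+q_\tau g_\tau$,
\[
w_{\rho\tau}\le\tfrac12\sqrt{q_\rho q_\tau}\;e^{-r^2/8}\,g\big(y-t(x_\rho+x_\tau)/2\big)\operatorname{sech}(\eta/2).
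\]
The product of the last two factors has integral at most $\min(1,\sqrt{2\pi}/r)$. This gives the first claim. For the second, take $\tau=\sigma$ and sum over $\rho\ne\sigma$, using $\sum_{\rho\ne\sigma}\sqrt{q_\rho q_\sigma}\le\sqrt k/2$.
\end{proof}

\begin{lemma}[Round trips of the flow]\label{lem:flow}
The kernel \eqref{eq:L} satisfies \eqref{eq:LK}. Further,
\begin{equation}\label{eq:Rupper}
R(t)\le2\int_t^\infty\!\!\int(\|y\|+u)\,\pi_\sigma(1-\pi_\sigma)\,p_u\de y\de u .
\end{equation}
In particular, $R(t)$ decays faster than any power of $t$.
\end{lemma}

\begin{proof}
Along the true flow, $K_\rho(t)=\E[\pi_\rho(U_t,t)\one\{\hS=\sigma\}]$. The derivative of the posterior along a trajectory is
\begin{equation}\label{eq:pidot}
\dot\pi_\rho=(\partial_t+m\cdot\nabla)\pi_\rho=\pi_\rho\sum_\tau\pi_\tau\ip{x_\rho-x_\tau}{U_t+tm}.
\end{equation}
It is bounded by $2\|U_0\|+4t$, so we may differentiate under the expectation. The equations $\partial_tp_t=-\nabla\cdot(p_tm)$ and $\partial_t(p_t\pi_\rho)=-\nabla\cdot(p_t\pi_\rho x_\rho)$ give $p_t\dot\pi_\rho=-\nabla\cdot\{p_t\pi_\rho(x_\rho-m)\}$. Integrating over $\mathcal A(t)$ proves \eqref{eq:LK}.

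Since $U_t/t\to x_{\hS}$, we have $\pi_\sigma(U_t,t)\to\one\{\hS=\sigma\}$. Hence
\[
R(t)=\E[\pi_\sigma(U_t,t)\one\{\hS\ne\sigma\}]\le\int_t^\infty\E|\dot\pi_\sigma|\de u ,
\]
and \eqref{eq:pidot} gives \eqref{eq:Rupper}. The decay follows from Cauchy--Schwarz and Lemma~\ref{lem:overlap}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: The lower bound}\label{app:lower}

For $\xi>0$ put $\nu(s)=s/2-\xi/s$ and $s_*^2=2\sqrt2\,\xi$. Expanding both sides shows that
\begin{equation}\label{eq:saddle}
\frac{s^2}{16}-\frac{\nu(s)^2}2=\frac{\gamma\xi}2-\frac{(s^2-s_*^2)^2}{16s^2}\,.
\end{equation}
Let $\rho$ and $\xi$ be as in the theorem, and let $s=t\Delta_{\sigma\rho}$. Under class $\sigma$, the variable $\log(g_\sigma/g_\rho)$ has law $\mathsf N(s^2/2,s^2)$. Therefore
\begin{equation}\label{eq:B}
B(t)\ge\int\min(qg_\sigma,q_\rho g_\rho)\de y\ge q\,\bPhi(\nu(s)).
\end{equation}

Apply Proposition~\ref{prop:rt} with $S=\{\tau:\tau\ne\sigma\}$, so that $J=R$. Lemma~\ref{lem:overlap} allows $\omega=k^{-1/4}\sqrt s\,e^{s^2/16}$. Its derivative in $s$ is at least $k^{-1/4}s^{3/2}e^{s^2/16}/8$.

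Restrict the integral to $s\in[s_*,s_*+1]$. There $s>2$ and $0<\nu\le s/2$, so $\bPhi(\nu)\ge g(\nu)/(1+\nu)\ge g(\nu)/s$. On the same interval, the last fraction in \eqref{eq:saddle} is at most $1/4$. By \eqref{eq:RB} and \eqref{eq:B},
\[
\int_0^\infty R\,\omega'\de t\ge\frac{q\,k^{-1/4}}{16\sqrt{2\pi}}\,\sqrt{s_*}\;e^{\gamma\xi/2-1/4}.
\]
Since $2^{3/4}e^{-1/2}/(512\pi)>1/2000$, the first term of the maximum in Proposition~\ref{prop:rt} gives \eqref{eq:floor}. The second term, together with \eqref{eq:ML}, gives \eqref{eq:ratio}. \qed

\section{Proof of Theorem~\ref{thm:upper}: The upper bound}\label{app:upper}

We first bound the information from below along a minimum spanning tree. We then bound the whole response kernel by the round-trip error, estimate that error, and integrate. In this appendix
\[
\xi=\log(1/q)\ge2,\qquad\Lambda=1+t+\sqrt\xi,\qquad\Delta=\min_{\rho\ne\tau}\Delta_{\rho\tau},\qquad s=t\Delta .
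\]
The quantities $\nu$ and $s_*$ are defined from this $\xi$ as in Appendix~\ref{app:lower}.

\subsection{Information along a spanning tree}

Fix a Euclidean minimum spanning tree of the embedding. Let $b_{\rho\tau}$ be the length of the longest edge on its path from $\rho$ to $\tau$. Minimality gives $b_{\rho\tau}\le\Delta_{\rho\tau}\le2$. For an evenly spaced embedding, $b_{\rho\tau}=\Delta$ for all pairs.

\begin{lemma}\label{lem:tree}
If $\ip D{H(t)D}\le1$, then $a_{\rho\tau}=a_\rho-a_\tau$ satisfies
\begin{align*}
\|\nabla_ya_{\rho\tau}\|&\lesssim(1+t)^{3/2}e^{t^2b_{\rho\tau}^2/16},\\
|a_{\rho\tau}(z,y)|&\lesssim(1+t)^{1/2}e^{t^2b_{\rho\tau}^2/16}\big\{\|z\|+(1+t)(t+\|y\|)\big\}.
\end{align*}
\end{lemma}

\begin{proof}
By summing along paths, it suffices to treat a tree edge $(\rho,\tau)$. Let $b$ be its length and $\bar x$ its midpoint. Every other point $x_\alpha$ satisfies $\|x_\alpha-\bar x\|>b/2$. Otherwise $\Delta_{\alpha\rho}^2+\Delta_{\alpha\tau}^2\le b^2$, and replacing the edge by $(\alpha,\rho)$ or $(\alpha,\tau)$ would give a shorter spanning tree.

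Write $y=t\bar x+u$. Let $u$ range over the centered box of half-width $1/(1+t)$ along $x_\rho-x_\tau$ and half-width $1$ in the orthogonal directions. On this box $g_\rho\asymp g_\tau\asymp e^{-t^2b^2/8}$. The strict inequality above gives $g_\alpha\lesssim e^{-t^2b^2/8}$ for all other $\alpha$.

Choose $M$ with $\E_\mu[ZZ^\top\one\{\|Z\|\le M\}]\succ0$. Under conditions of norm at most $M$, all class probabilities are bounded below, so $w_{\rho\tau}\gtrsim e^{-t^2b^2/8}$ on the box.

Since $z'_1=1$, we can write $a_{\rho\tau}(z',t\bar x+u)=\ip{f_1}{z'}+\ip{f_2}u$. The posterior variance of $a_\Sigma$ is at least $\pi_\rho\pi_\tau a_{\rho\tau}^2$. Integrating over the symmetric box removes the cross term, and gives
\[
1\ge\ip D{H(t)D}\gtrsim\frac{e^{-t^2b^2/8}}{1+t}\Big(\|f_1\|^2+\frac{\|f_2\|^2}{(1+t)^2}\Big).
\]
Both claims follow.
\end{proof}

\subsection{The response is controlled by the round trip}

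For measurable $f:\R^d\to[0,1]$ and $j\in\{1,2\}$,
\begin{equation}\label{eq:trunc}
\int(1+t+\|y\|)^jf\,p_t\de y\lesssim\Lambda^j\int f\,p_t\de y+qe^{-t^2}.
\end{equation}
To see this, use $\|Y_t\|\le t+\|G\|$ and split according to whether $\|G\|\le3\Lambda$. The complementary event contributes at most a constant times $\E[\|G\|^2\one\{\|G\|>3\Lambda\}]\lesssim e^{-\Lambda^2}\le qe^{-t^2}$.

\begin{lemma}\label{lem:response}
For every embedding,
\[
\|L(t)\|_t\lesssim(\|z\|+\Lambda^2)\Lambda^{3/2}\Big\{\sum_{\rho<\tau}e^{t^2b_{\rho\tau}^2/16}\min\big(R(t),e^{-t^2\Delta_{\rho\tau}^2/8}\big)+qe^{-3t^2/4}\Big\}.
\]
\end{lemma}

\begin{proof}
The vector field in \eqref{eq:L} equals $\sum_{\rho<\tau}(x_\rho-x_\tau)a_{\rho\tau}w_{\rho\tau}$. Also $\nabla\log w_{\rho\tau}=-y+t(x_\rho+x_\tau-m)$ has norm at most $\|y\|+3t$. For $\ip D{H(t)D}\le1$, Lemma~\ref{lem:tree} therefore gives
\[
\|\nabla(a_{\rho\tau}w_{\rho\tau})\|\lesssim(1+t)^{1/2}e^{t^2b_{\rho\tau}^2/16}\big\{\|z\|(1+t+\|y\|)+(1+t)(1+t+\|y\|)^2\big\}w_{\rho\tau}.
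\]
Integrate over $\mathcal A(t)$, using \eqref{eq:trunc} with $f=\pi_\rho\pi_\tau\one_{\mathcal A(t)}$. The remainder has the stated form because $b_{\rho\tau}\le2$.

It remains to bound $\int_{\mathcal A(t)}w_{\rho\tau}$. One of the two classes, say $\rho$, differs from $\sigma$. Since $w_{\rho\tau}\le q_\rho g_\rho$, the integral is at most $K_\rho(t)\le R(t)$. By Lemma~\ref{lem:overlap} it is also at most $e^{-t^2\Delta_{\rho\tau}^2/8}$.
\end{proof}

\begin{lemma}\label{lem:late}
If $s\ge\frac32\sqrt\xi$, then $R(t)\lesssim q\,g(\nu(s))/s$.
\end{lemma}

\begin{proof}
In this range $s/18\le\nu(s)\le s/2\le t$ and $\Lambda\lesssim s$. Both $\nu(s)$ and $s-\nu(s)$ are increasing, and $g(s-\nu)=q\,g(\nu)$. For $\rho\ne\sigma$ we have $t\Delta_{\sigma\rho}\ge s$, so
\[
\int w_{\sigma\rho}\de y\le\int\min(qg_\sigma,g_\rho)\de y\le q\,\bPhi(\nu)+\bPhi(s-\nu)\le20\,q\,g(\nu)/s .
\]
By \eqref{eq:trunc}, the inner integral in \eqref{eq:Rupper} is $\lesssim q\,g(\nu(u\Delta))$ for all $u\ge t$. Since $\nu'\ge1/2$, integration gives $R(t)\lesssim q\,\bPhi(\nu(s))\lesssim q\,g(\nu(s))/s$.
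\end{proof}

\subsection{Completing the proof}

Recall from \eqref{eq:ML} that $\xi\lesssim\|z\|$.

For $(a)$, all $b_{\rho\tau}$ equal $\Delta$. If $s\le\frac32\sqrt\xi$, then Lemma~\ref{lem:response} and $R\le q$ give
\begin{equation}\label{eq:early}
\|L(t)\|_t\lesssim\|z\|\,\xi^{3/4}q^{1-9/64}.
\end{equation}
If $s\ge\frac32\sqrt\xi$, then $e^{-3t^2/4}\lesssim g(\nu)/s$ because $0<\nu\le t$. Lemmas~\ref{lem:response} and~\ref{lem:late}, with \eqref{eq:saddle}, give
\begin{equation}\label{eq:lateL}
\|L(t)\|_t\lesssim(\|z\|+s^2)\sqrt s\;q^{1-\gamma/2}e^{-(s-s_*)^2/16}.
\end{equation}
Since $9/64<\gamma/2$, the range \eqref{eq:early} is negligible, even after multiplication by any fixed power of $\xi$. Integrating \eqref{eq:lateL} yields
\[
\int_0^\infty\|L\|_t\de t\lesssim\|z\|\,\xi^{1/4}q^{1-\gamma/2},\qquad
\int_0^\infty(1+t)^2\|L\|_t^2\de t\lesssim\|z\|^2\xi^{3/2}q^{2-\gamma}.
\]
Both claims of $(a)$ follow from \eqref{eq:ML}, \eqref{eq:v} and \eqref{eq:vstar}.

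For $(b)$, put $r=t^2\Delta_{\rho\tau}^2/8$. The corresponding summand in Lemma~\ref{lem:response} is at most
\[
e^{r/2}\min(q,e^{-r})\le\min\big(\sqrt q,\ e^{-t^2\Delta^2/16}\big).
\]
Splitting the integral at $t=4\sqrt\xi/\Delta$ gives $\int\|L\|_t\de t\lesssim\|z\|\,\xi^{5/4}\sqrt q$, which proves $(b)$. \qed

\section{Proof of Theorem~\ref{thm:bad}: A bad embedding}\label{app:bad}

Take $0<\alpha_1<\alpha_0<\pi/2$, and put $c_i=\sin\alpha_i$ and
\[
x_i=(c_i,\cos\alpha_i),\qquad x_{i+2}=(-c_i,\cos\alpha_i),\qquad i\in\{0,1\}.
\]
Let $\beta_0=\beta_2=0$ and $\beta_1=\beta_3=(0,-1)$. Then $q_1=q_3=q$ and $q_0=q_2=1/2-q$, and $q\to0$ as $z_2\to\infty$. We apply Proposition~\ref{prop:rt} with $\sigma=1$, $S=\{2,3\}$ and $J=K_2+K_3\le R$.

\paragraph{An upper bound on $J$.} By symmetry, the line $\{y_1=0\}$ is invariant under the flow. Trajectories cannot cross it, so $\mathcal A(t)\subset\{y_1>0\}$. In that half-plane $\pi_2+\pi_3\le1/2$. Hence $J(t)\le q/2$.

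\paragraph{A lower bound on $\int J$.} Define $\zeta$ by $\bPhi(\zeta)=q/q_0$. Since $\mathcal A(t)$ has mass $q$, we have $\prob(Y_t\in\mathcal A(t)\mid\Sigma=0)\le\bPhi(\zeta)$. The Neyman--Pearson lemma gives $R(t)\ge q\,\Phi(\zeta-t\Delta_{01})$. Therefore
\begin{equation}\label{eq:intR}
\int_0^\infty R\de t\ge\frac q{\Delta_{01}}\,\E(\zeta+G_1)_+\ge\frac{q\,\zeta}{\Delta_{01}}\,.
\end{equation}
Consider the first moment
\[
M(t)=\E\big[(U_{t,1}-tc_1)\one\{\hS=1\}\big]
=\E\big[\big(G_1+t(x_{\Sigma,1}-c_1)\big)\one\{Y_t\in\mathcal A(t)\}\big].
\]
The first expression gives $M(0)\ge0$. The second would vanish if the event were $\{\Sigma=1\}$, and the two events differ with probability $2R(t)$. Hence $|M(t)|\le\sqrt{2R(t)}+2tR(t)$, which tends to zero by Lemma~\ref{lem:flow}.

Differentiating the first expression and using $K_0=R-J$, we get
\[
M'=\sum_\rho(x_{\rho,1}-c_1)K_\rho\ge(c_0-c_1)(R-J)-(c_0+c_1)J=(c_0-c_1)R-2c_0J .
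\]
Integrate this over $[0,\infty)$. By \eqref{eq:intR} and the identity $(c_0-c_1)/\Delta_{01}=\cos\frac{\alpha_0+\alpha_1}2$,
\[
\int_0^\infty J\de t\ge\frac{q\,t_1}2,\qquad t_1:=\frac\zeta{c_0}\cos\frac{\alpha_0+\alpha_1}2 .
\]

\paragraph{Conclusion.} Under any prior, the sign of $Y_{t,1}$ detects $S$ with error at most $\bPhi(tc_1)$. We may therefore take $\omega(t)=e^{t^2c_1^2/4}$. The function $J-\frac q2\one_{[0,t_1]}$ is nonpositive before $t_1$, is nonnegative after $t_1$, and has nonnegative integral. Since $\omega'$ is nonnegative and increasing,
\[
\int_0^\infty J\omega'\de t\ge\frac q2\big(\omega(t_1)-1\big).
\]
As $q\to0$ we have $\zeta^2/2=(1+o(1))\log(1/q)$. Proposition~\ref{prop:rt} and \eqref{eq:ML} now give
\[
v^*/\vML\ge q^{-\kappa'+o(1)},\qquad
\kappa'=\Big(\frac{\sin\alpha_1}{\sin\alpha_0}\cos\frac{\alpha_0+\alpha_1}2\Big)^2 .
\]
Taking $\alpha_0$ small and $\alpha_1/\alpha_0$ close to $1$ makes $\kappa'>\kappa$. \qed

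\section{Proofs for other samplers and noising processes}\label{app:other}

\subsection{Proof of Theorem~\ref{thm:finite}}

For $t\ge t_0$, the divergence between the two label laws given $(t,Z,Y_t)$ is
\[
\mathrm{KL}(\pi\,\|\,\pi^\delta)=\log\E_\pi e^{\delta(\one\{\Sigma=\sigma\}-\pi_\sigma)}\le\delta^2\pi_\sigma(1-\pi_\sigma).
\]
Here we used $e^r\le1+r+r^2$ for $|r|\le1$. Thus $\mathrm{KL}(P_0^{\otimes n}\|P_\delta^{\otimes n})\le n\delta^2I(t_0)$.

Choose $\delta^2=\min\{1,1/(2nI(t_0))\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound then gives a worst-case risk of at least $(\psi(\delta)-\psi(0))^2/16$. By Lemma~\ref{lem:bias}$(b)$ and $\tanh^2(\delta/2)\ge\delta^2/5$, this is at least $\delta^2B(t_0)^2/80$. The general bound follows.

For Gaussian noise, put $s=t_0\Delta_{01}$. Then $B(t_0)\ge q\,\bPhi(\nu(s))$ by \eqref{eq:B}, and $I(t_0)\le\bar I:=\sqrt2\,e^{-s^2/8}/s$ by Lemma~\ref{lem:overlap}. At $s^2=2\xi$ these give $B\ge q/2$ and $I\le e^{-\xi/4}$, which proves the first claim. At $s=s_*$, the hypothesis on $n$ gives $n\bar I\ge1$. Further, $\bPhi(\nu)\ge g(\nu)/s_*$ and \eqref{eq:saddle} give $B^2/\bar I\ge q^2e^{\gamma\xi}/(2\sqrt2\,\pi s_*)$. This proves the second claim. \qed

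\subsection{Proof of Theorem~\ref{thm:discrete}}

\paragraph{Masked diffusion.} The output probability is the time average of the softmax, so $L(t)=\nabla_\beta q$. Only masked examples are informative, so $H(t)=(1-t)F$. Hence
\[
\sqrt{v^*}=\sqrt{\vML}\int_0^1(1-t)^{-1/2}\de t=2\sqrt{\vML}.
\]

\paragraph{Uniform diffusion.} By symmetry, take $\sigma=1$. With the true denoiser, \eqref{eq:rate} is the time reversal of the flipping chain. Therefore $\prob(\hS=1\mid U_t=y)=\pi_1(y)$ and
\[
R=\E[\pi_0\pi_1]=\frac{q(1-q)\,\varepsilon(1-\varepsilon)}{p_t(0)\,p_t(1)}\asymp\min(q,\varepsilon).
\]
Under any prior, $Y_t$ predicts $\Sigma$ with error $\varepsilon$, so we may take $\omega=\varepsilon^{-1/2}$. Since
\begin{equation}\label{eq:unif}
\int_0^{1/2}\min(q,\varepsilon)\,\varepsilon^{-3/2}\de\varepsilon\asymp\sqrt q ,
\end{equation}
Proposition~\ref{prop:rt} gives $v^*\gtrsim q\|z\|^2$, once we know that a response kernel exists.

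To find the kernel, linearize the two-state forward equation. The derivative of \eqref{eq:rate} in the logit at state $y$ is $\pm\pi_0(y)\pi_1(y)/(\varepsilon(1-\varepsilon))$, with the plus sign at $y=0$. This is bounded near $t=0$, and variation of constants gives
\[
\ip{L(t)}D=\frac{\pi_1(1)-\pi_1(0)}{\varepsilon(1-\varepsilon)}\sum_{y\in\{0,1\}}p_t(y)\,\pi_0(y)\pi_1(y)\,a_1(z,y).
\]
The coefficients of $a_1(z,0)$ and $a_1(z,1)$ are nonnegative. By \eqref{eq:LK} they sum to $-R'(t)$. Thus $R$ is decreasing and $|\ip{L(t)}D|\lesssim|R'(t)|\,\|z\|\,\|D\|$.

Under any condition $z'$ and for both values of $y$, we have $p_t(y)\pi_0(y)\pi_1(y)\ge q_0(z')q_1(z')\,\varepsilon/2$. It follows that $\ip D{H(t)D}\gtrsim\varepsilon\|D\|^2$, and so $\|L(t)\|_t\lesssim\|z\|\,|R'(t)|\,\varepsilon^{-1/2}$. Integrating by parts and using \eqref{eq:unif} gives $v^*\lesssim q\|z\|^2$. Dividing both bounds by \eqref{eq:ML} completes the proof. \qed

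\end{document}
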